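# Federated Learning under Importance Sampling: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizk, Vlaski and Sayed showed that federated averaging, with non-uniform sampling of agents and data, converges exponentially fast to a mean-square error of the order of the step-size. We give a short proof of their theorem that needs no estimate of how far the agents drift from the server's model. Each local run is compared with a straight path that ends at the global minimizer. One stochastic gradient inequality along this path, followed by one average over the agents, gives the result. The contraction factor agrees with the original one to first order, the constants are explicit, and two of the three steady-state terms are no longer needed.

## I. Introduction

Consider $K$ agents, where agent $k$ holds the samples $x_{k,1},\dots,x_{k,N_k}$ and a loss function $Q_k$. With the help of a server, they seek

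$$
w^o \triangleq \arg\min_{w\in\mathbb R^M}\frac1K\sum_{k=1}^K P_k(w),\qquad P_k(w)\triangleq\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}). \tag{1}
$$

In federated averaging [2], a few agents take stochastic gradient steps from the current model, and the server averages the results. Rizk, Vlaski and Sayed [1] introduced a version, ISFedAvg, in which agents and data are both sampled non-uniformly without replacement, and the number of local steps varies between agents. Their main result [1, Theorem 1] states that, for a sufficiently small step-size $\mu$, the error $\widetilde w_i\triangleq w^o-w_i$ satisfies

$$
\mathbb E\|\widetilde w_i\|^2\le O\big((\lambda')^i\big)+O(\mu)\,(\sigma_s^2+\xi^2)+O(\mu^2)\,\frac1K\sum_{k=1}^K\sigma_{q,k}^2, \tag{2}
$$

where $\lambda'=1-O(\mu)+O(\mu^2)\in[0,1)$. The constants $\sigma_s^2$, $\xi^2$ and $\sigma_{q,k}^2$ measure data and model variability and are recalled in Section III-A. The $O(\cdot)$ notation refers to a fixed problem and sampling scheme.

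The difficulty is that the local gradients $a_k\triangleq\nabla P_k(w^o)$ need not vanish, so local steps pull each agent away from $w^o$. We therefore measure the error of agent $k$ from a point that moves in the direction $-a_k$ and *arrives* at $w^o$ on the last local step. Seen from this point, the agent follows stochastic gradients of a risk whose minimizer is $w^o$. The price is an offset at the start of the run. This offset has mean zero over the choice of agent, because $\sum_k a_k=0$.

The complete proof of (2) consists of Section III and Appendices A and B. Section IV discusses the constants and is not needed for it.

### A. Related Work

The proof in [1] splits each update into a centralized step, a gradient error and an incremental error. It establishes convergence separately for the centralized recursion and for the local recursions, and uses the latter to bound the incremental error. This takes five lemmas and an auxiliary variance formula.

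Most other analyses combine a progress inequality for one round with a second estimate, for the drift of the local iterates. This is the approach for full participation in [3], [4], for uniformly sampled agents in [5], and for non-uniformly sampled agents in [6]. It is still used in the recent non-convex analysis [7]. The fixed-point approach of [8] instead proves contraction and then estimates the bias of the limit. Our proof has no counterpart of the drift or bias estimate; see Table I.

**Table I.** Treatment of the local steps in convergence proofs.

| References | Agent participation | Treatment of local steps |
|---|---|---|
| [1] | non-uniform | centralized and local recursions, incremental error |
| [3], [4] | full | progress and drift estimates |
| [5], [7] | uniform | progress and drift estimates |
| [6] | non-uniform | progress and drift estimates |
| [8] | full | contraction and bias estimates |
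| [10] | full | path starting at $w^o$ |
| [11] | once per cycle | path starting at $w^o$ |
| [13] | one sampled agent | replaced by a proximal step |
| this work | non-uniform | path ending at $w^o$ |

We borrow two ideas. The first is to compare the iterates with a path built from gradients at the optimum, through a three-point convexity inequality. It is due to Mishchenko, Khaled and Richtárik [9], who developed it for random reshuffling. It was applied to federated learning in [10], [11]; see also [12], which uses a server step-size. These paths start at $w^o$, and their average returns to $w^o$ once every agent has taken part. Under random selection, a residual remains that is correlated with the local iterates.

The second idea comes from the analysis of the stochastic proximal point method by Khaled and Jin [13]. It uses the fact that the proximal map of $\gamma P_k$ sends $w^o+\gamma a_k$ to $w^o$. Our path joins these same two points by explicit steps. This places the offset at the start of the round, where the iterate is still independent of the selection. We are not aware of an earlier use of this combination for federated averaging. The splitting of the gradient's second moment at the optimum, used in Appendix B, is standard [14].

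### B. Sampling and Inclusion Probabilities

At iteration $i$, the server draws a set $\mathcal L_i$ of $L$ agents. At local step $e$, agent $k$ draws a mini-batch $\mathcal B_{k,i,e}$ of $B_k$ indices. As in the analysis of [1], the normalized inclusion probabilities

$$
p_k\triangleq\frac{\mathbb P(k\in\mathcal L_i)}{L},\qquad p_n^{(k)}\triangleq\frac{\mathbb P(n\in\mathcal B_{k,i,e})}{B_k}
$$

are fixed and positive, and different sets are drawn independently. The dependence among the members of one set is arbitrary. We use only that, for deterministic $\phi_1,\phi_2,\dots$,

$$
\mathbb E\,\frac1L\sum_{k\in\mathcal L_i}\phi_k=\sum_{k=1}^Kp_k\phi_k,\qquad 
\mathbb E\,\frac1{B_k}\sum_{n\in\mathcal B_{k,i,e}}\phi_n=\sum_{n=1}^{N_k}p_n^{(k)}\phi_n. \tag{3}
$$

These identities also hold for draws with replacement from $p_k$ and $p_n^{(k)}$, with repetitions counted.

## II. Algorithm Description

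Suppressing the index $i$, define the total step-size and the mini-batch gradient of agent $k$ by

$$
\gamma_k\triangleq\frac{\mu}{Kp_k},\qquad g_{k,e}(w)\triangleq\frac1{B_k}\sum_{n\in\mathcal B_{k,i,e}}\frac{\nabla Q_k(w;x_{k,n})}{N_k\,p_n^{(k)}}. \tag{4}
$$

**Algorithm 1 (ISFedAvg [1]).** Fix $w_0$. At iteration $i$, each agent $k\in\mathcal L_i$ starts from $w_{k,0}=w_{i-1}$ and takes $E_k$ steps, after which the server averages:

$$
w_{k,e}=w_{k,e-1}-\frac{\gamma_k}{E_k}\,g_{k,e}(w_{k,e-1}),\qquad w_i=\frac1L\sum_{k\in\mathcal L_i}w_{k,E_k}. \tag{5}
$$

For the analysis, we define the local runs for all $K$ agents. They are independent of $\mathcal L_i$.

## III. Convergence Analysis

### A. Modeling Conditions

**Assumption 1.** Each $P_k$ is $\nu$-strongly convex, and each $\nabla Q_k(\cdot\,;x_{k,n})$ is $\delta$-Lipschitz. In particular, $0<\nu\le\delta$.

Reference [1] also assumes that the individual losses are convex, and that the minimizers $w_k^o$ of the $P_k$ satisfy $\|w_k^o-w^o\|\le\xi$. Theorem 1 below needs neither condition.

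For sampling without replacement, which is the setting of Algorithm 1, the constants in (2) are

$$
\sigma_s^2\triangleq\sum_{k=1}^K\frac1{K^2p_k}\Big\{\sigma_{s,k}^2+\Big(3+\frac6{E_kB_k}\Big)\|a_k\|^2\Big\},\qquad
\sigma_{s,k}^2\triangleq\frac{6R_k(w^o)}{E_kB_k},\qquad
\sigma_{q,k}^2\triangleq\frac{3R_k(w_k^o)}{B_k}, \tag{6}
$$

where

$$
R_k(w)\triangleq\sum_{n=1}^{N_k}\frac{\|\nabla Q_k(w;x_{k,n})\|^2}{N_k^2\,p_n^{(k)}}.
$$

We also write

$$
\tau_k^2\triangleq\mathbb E\|g_{k,e}(w^o)-a_k\|^2,\qquad \delta_k^2\triangleq\sum_{n=1}^{N_k}\frac{\delta^2}{N_k^2\,p_n^{(k)}}.
$$

Throughout, $\mu>0$ is small enough that

$$
\gamma_k\le\min\Big\{\frac1{3\delta},\ \frac{\nu E_k}{2\delta_k^2}\Big\}\qquad\text{for every }k. \tag{7}
$$

### B. Error Recursion

Let $\mathbb E_i$ denote expectation given $w_{i-1}$. Jensen's inequality and (3) reduce the problem to a single agent:

$$
\mathbb E_i\|\widetilde w_i\|^2\le\sum_{k=1}^Kp_k\,\mathbb E_i\|w^o-w_{k,E_k}\|^2. \tag{8}
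$$

The same two facts give all that we need about the mini-batches.

**Lemma 1 (Moments of the mini-batch gradient).** *For deterministic $w$ and $w'$,*

$$
\mathbb E\,g_{k,e}(w)=\nabla P_k(w),\qquad 
\mathbb E\|g_{k,e}(w)\|^2\le R_k(w),\qquad
\mathbb E\|g_{k,e}(w)-g_{k,e}(w')\|^2\le\delta_k^2\|w-w'\|^2.
$$

*Proof.* See Appendix A. ∎

The next lemma bounds each term of (8).

**Lemma 2 (Mean-square error of one local run).** *Under Assumption 1 and (7), with $\rho_k\triangleq\exp(-\nu\gamma_k)$,*

$$
\mathbb E_i\|w^o-w_{k,E_k}\|^2\le\rho_k\|\widetilde w_{i-1}+\gamma_ka_k\|^2+\gamma_k^2\Big(\frac{2\tau_k^2}{E_k}+\|a_k\|^2\Big). \tag{9}
$$

*Proof.* See Appendix B. ∎

To first order in $\mu$, model variability enters (9) only through the offset $\gamma_ka_k$. The average over agents removes this contribution.

### C. Main Theorem

Let $\lambda_k\triangleq1-\nu\gamma_k+\frac32\nu^2\gamma_k^2$. Since $1-c\le\exp(-c)\le1-c+c^2/2$ for $c\ge0$, we have $\rho_k+(1-\rho_k)^2\le\lambda_k$. Hence, for any vectors $u$ and $y$,

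$$
\begin{aligned}
\rho_k\|u+y\|^2&=\rho_k\|u\|^2+2u^{\mathsf T}y-2(1-\rho_k)u^{\mathsf T}y+\rho_k\|y\|^2\\
&\le\lambda_k\|u\|^2+2u^{\mathsf T}y+2\|y\|^2,
\end{aligned} \tag{10}
$$

where the third term was bounded by $(1-\rho_k)^2\|u\|^2+\|y\|^2$.

Insert (9) into (8), and apply (10) with $u=\widetilde w_{i-1}$ and $y=\gamma_ka_k$. The cross terms cancel, because $w^o$ minimizes (1):

$$
\sum_{k=1}^Kp_k\gamma_ka_k=\frac\mu K\sum_{k=1}^K\nabla P_k(w^o)=0.
$$

What remains is

$$
\mathbb E_i\|\widetilde w_i\|^2\le\lambda\|\widetilde w_{i-1}\|^2+\mu^2\sigma^2, \tag{11}
$$

with

$$
\lambda\triangleq\sum_{k=1}^Kp_k\lambda_k=1-\mu\nu+\frac32\sum_{k=1}^K\frac{\mu^2\nu^2}{K^2p_k},\qquad
\sigma^2\triangleq\sum_{k=1}^K\frac1{K^2p_k}\Big(\frac{2\tau_k^2}{E_k}+3\|a_k\|^2\Big). \tag{12}
$$

By (7), $\nu\gamma_k\le1/3$. Thus $0<\lambda_k\le1-\nu\gamma_k/2$, and so $0<\lambda\le1-\mu\nu/2$. By Lemma 1, $\tau_k^2\le R_k(w^o)$, that is, $2\tau_k^2/E_k\le B_k\sigma_{s,k}^2/3$. Comparing (12) with (6) gives

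$$
\sigma^2\le b\,\sigma_s^2,\qquad b\triangleq\max\{1,\ \max_kB_k/3\}. \tag{13}
$$

Taking expectations in (11) and iterating proves the theorem.

**Theorem 1 (Mean-square-error convergence of ISFedAvg).** *Under Assumption 1 and (7), the iterates of Algorithm 1 satisfy, for every $i\ge0$,*

$$
\mathbb E\|\widetilde w_i\|^2\;\le\;\lambda^i\|\widetilde w_0\|^2+\frac{2\mu}{\nu}\,\sigma^2\;\le\;\lambda^i\|\widetilde w_0\|^2+\frac{2b\mu}{\nu}\,\sigma_s^2, \tag{14}
$$

*where $\lambda=1-\mu\nu+O(\mu^2)\in(0,1)$ is given by (12). In particular, (2) holds with $\lambda'=\lambda$, even without its terms in $\xi^2$ and $\sigma_{q,k}^2$.* ∎

The factor $\lambda'$ constructed in [1] has the same expansion $1-\mu\nu+O(\mu^2)$.

## IV. Importance Sampling

The probabilities proposed in [1] are obtained by minimizing $\sigma_s^2$. Theorem 1 supports this criterion, since $\sigma_s^2$ controls the whole steady-state error. We now examine how the constant in front of it depends on the sampling scheme.

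### A. Agent Level: Sampling of Data

The factor $b$ can be dropped under the classical negative correlation condition of survey sampling [15]. Uniform sampling without replacement satisfies this condition.

**Lemma 3 (Independent or negatively correlated samples).** *Suppose each mini-batch is drawn either with replacement, or without replacement with inclusion indicators whose pairwise covariances are non-positive. Then $\sigma^2\le\sigma_s^2$.*

*Proof.* It suffices to show $\tau_k^2\le2R_k(w^o)/B_k$, because this implies $2\tau_k^2/E_k\le\sigma_{s,k}^2$. With replacement, independence gives $\tau_k^2\le R_k(w^o)/B_k$.

Without replacement, let $C$ be the covariance matrix of the indicators. Its rows sum to zero, since the batch size is fixed. Hence $\sum_m|C_{mn}|=2C_{nn}\le2B_kp_n^{(k)}$. With $y_n=\nabla Q_k(w^o;x_{k,n})/(B_kN_kp_n^{(k)})$,

$$
\tau_k^2=\sum_{m,n}C_{mn}\,y_m^{\mathsf T}y_n\le\sum_{m,n}|C_{mn}|\,\|y_n\|^2\le\frac{2R_k(w^o)}{B_k}.\qquad∎
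$$

For general schemes, a factor of the order of the batch size is unavoidable. Take $K=L=E_1=1$, $B_1=B$, $N_1=2B$, and the scalar losses $\frac12(w-(-1)^n)^2$. Let the batch consist of all odd or all even indices, each with probability $1/2$. This is the systematic rule described in [1, Section IV-C], applied with uniform probabilities in the given order. Then

$$
\nu=\delta=1,\qquad w^o=0,\qquad \xi=0,\qquad\sigma_s^2=6/B,\qquad w_i=(1-\mu)w_{i-1}\pm\mu,
$$

so that

$$
\lim_{i\to\infty}\mathbb E\,w_i^2=\frac{\mu}{2-\mu}\ge\frac B{12}\,\mu\sigma_s^2.
$$

The constant hidden in the $O(\mu)$ of (2) must therefore grow with $B$, as it does in (14). The gradient variance in this example is $1$, which exceeds $\sigma_s^2$ when $B>6$. Thus the without-replacement estimate in [1, Lemma 1] requires a condition on the scheme. Our proof does not use that estimate.

### B. Cloud Level: Sampling of Agents

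Although Algorithm 1 samples without replacement, [1] also records that $\sigma_s^2$ improves to $\sigma_s^2/L$ with replacement. A different reference path recovers this gain. Define the gradient noise at the optimum,

$$
s\triangleq\frac1L\sum_{k\in\mathcal L_i}\frac1{Kp_kE_k}\sum_{e=1}^{E_k}g_{k,e}(w^o).
$$

It has mean zero by (3). An agent drawn more than once performs an independent run for each draw.

**Lemma 4 (Bound by the exact variance at the optimum).** *Under Assumption 1 and (7), if $\|w_k^o-w^o\|\le\xi$ for all $k$, then*

$$
\mathbb E\|\widetilde w_i\|^2\le\lambda^i\|\widetilde w_0\|^2+\frac{4\mu}\nu\,\mathbb E\|s\|^2+\frac{72\mu^2G^2}{\nu^2}\max_k\delta_k^2,\qquad
G^2\triangleq\max_k\frac{2\delta_k^2\xi^2+\frac23B_k\sigma_{q,k}^2}{K^2p_k^2}.
$$

*Proof.* See Appendix C. ∎

When agents and data are drawn with replacement, $s$ is an average of $L$ independent centered vectors. By Lemma 3,

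$$
\mathbb E\|s\|^2=\frac1L\sum_{k=1}^K\frac1{K^2p_k}\Big(\frac{\tau_k^2}{E_k}+\|a_k\|^2\Big)\le\frac{\sigma^2}{2L}\le\frac{\sigma_s^2}{2L}.
$$

So (2) holds in this case with $\sigma_s^2/L$ in place of $\sigma_s^2$, and with $\xi^2$ entering only at order $\mu^2$.

## V. Conclusion

The convergence theorem for ISFedAvg follows from one inequality for a single agent and the optimality condition $\sum_k\nabla P_k(w^o)=0$. A reference path that ends at $w^o$ removes the need for a centralized comparison or a drift estimate. The argument covers unequal numbers of local steps and every sampling scheme with the prescribed inclusion probabilities.

## Appendix A: Proof of Lemma 1

The mean follows from (3) and (4). For any vectors $y_n$, Jensen's inequality and (3) give

$$
\mathbb E\Big\|\frac1{B_k}\sum_{n\in\mathcal B_{k,i,e}}\frac{y_n}{N_kp_n^{(k)}}\Big\|^2\le\sum_{n=1}^{N_k}\frac{\|y_n\|^2}{N_k^2\,p_n^{(k)}}.
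$$

For the second claim, take $y_n=\nabla Q_k(w;x_{k,n})$. For the third, take $y_n=\nabla Q_k(w;x_{k,n})-\nabla Q_k(w';x_{k,n})$, whose norm is at most $\delta\|w-w'\|$. ∎

## Appendix B: Proof of Lemma 2

Let $\eta=\gamma_k/E_k$. Define the reference path and the error relative to it by

$$
z_e\triangleq w^o+(E_k-e)\,\eta\,a_k,\qquad v_e\triangleq w_{k,e}-z_e.
$$

Then $v_0=-(\widetilde w_{i-1}+\gamma_ka_k)$, $v_{E_k}=w_{k,E_k}-w^o$, and

$$
v_e=v_{e-1}-\eta\big(g_{k,e}(w_{k,e-1})-a_k\big). \tag{15}
$$

Condition on the past, and write $w=w_{k,e-1}$. By Lemma 1, $g_{k,e}(w)-a_k$ has mean $\nabla h(w)$, where

$$
h(w)\triangleq P_k(w)-P_k(w^o)-a_k^{\mathsf T}(w-w^o).
$$

Adding and subtracting $g_{k,e}(w^o)$ bounds its second moment:

$$
\mathbb E\|g_{k,e}(w)-a_k\|^2\le2\delta_k^2\|w-w^o\|^2+2\tau_k^2. \tag{16}
$$

By Assumption 1, $h$ is $\nu$-strongly convex and $\nu\|y-w^o\|^2\le2h(y)\le\delta\|y-w^o\|^2$ for all $y$. Since $v_{e-1}=w-z_{e-1}$ and $\|z_{e-1}-w^o\|\le\gamma_k\|a_k\|$,

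$$
\begin{aligned}
2v_{e-1}^{\mathsf T}\nabla h(w)&\ge\nu\|v_{e-1}\|^2+2h(w)-2h(z_{e-1})\\
&\ge\nu\|v_{e-1}\|^2+\nu\|w-w^o\|^2-\delta\gamma_k^2\|a_k\|^2.
\end{aligned} \tag{17}
$$

Square (15), take the conditional expectation, and insert (16) and (17). The coefficient of $\|w-w^o\|^2$ is $-\eta(\nu-2\eta\delta_k^2)$, which is non-positive by (7). Therefore

$$
\mathbb E_i\|v_e\|^2\le(1-\eta\nu)\,\mathbb E_i\|v_{e-1}\|^2+2\eta^2\tau_k^2+\eta\delta\gamma_k^2\|a_k\|^2.
$$

Apply this $E_k$ times. Since $0\le1-\eta\nu\le\exp(-\eta\nu)\le1$, $E_k\eta=\gamma_k$ and $\delta\gamma_k\le1$, we obtain (9). ∎

## Appendix C: Proof of Lemma 4

Condition on $w_{i-1}$ and $\mathcal L_i$. For $k\in\mathcal L_i$ and $\eta=\gamma_k/E_k$, set

$$
d_e\triangleq w_{k,e}-w^o,\qquad y_e\triangleq\mu s-\eta\sum_{f=1}^eg_{k,f}(w^o),\qquad v_e\triangleq d_e-y_e.
$$

Then $v_0=-(\widetilde w_{i-1}+\mu s)$. The endpoints $y_{E_k}$ average to zero over $\mathcal L_i$, so the $v_{E_k}$ average to $-\widetilde w_i$. Moreover,

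$$
v_e=v_{e-1}-\eta\Delta,\qquad\Delta\triangleq g_{k,e}(w_{k,e-1})-g_{k,e}(w^o).
$$

Let $D^2=\mathbb E\|d_{e-1}\|^2$ and $Y^2=\mathbb E\|y_{e-1}\|^2$. Adding and subtracting $g_{k,e}(w_k^o)$ and using Lemma 1 gives $\mathbb E\|g_{k,e}(w^o)\|^2\le K^2p_k^2G^2$. Hence $Y\le2\mu G$ by Minkowski's inequality.

Since $d_{e-1}$ is independent of the current batch, strong convexity and Lemma 1 give $\mathbb E\,d_{e-1}^{\mathsf T}\Delta\ge\nu D^2$ and $\mathbb E\|\Delta\|^2\le\delta_k^2D^2$. The vector $y_{e-1}$ does depend on that batch, so we use the Cauchy–Schwarz bounds $\mathbb E\,y_{e-1}^{\mathsf T}\Delta\le\delta_kDY$ and $\mathbb E\|v_{e-1}\|^2\le(D+Y)^2$. Also, $\eta\delta_k^2\le\nu/2$ by (7), and $\nu\le\delta\le\delta_k$ because $\sum_n1/p_n^{(k)}\ge N_k^2$. Thus

$$
\begin{aligned}
\mathbb E\|v_e\|^2-(1-\eta\nu)\,\mathbb E\|v_{e-1}\|^2
&\le\eta\big\{\nu(D+Y)^2-2\nu D^2+2\delta_kDY+\eta\delta_k^2D^2\big\}\\
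&\le\eta\big\{-\tfrac\nu2D^2+4\delta_kDY+\nu Y^2\big\}\le\frac{9\eta\delta_k^2}{\nu}Y^2.
\end{aligned}
$$

Iterating gives

$$
\mathbb E\|v_{E_k}\|^2\le\rho_k\,\mathbb E\|\widetilde w_{i-1}+\mu s\|^2+\frac{36\gamma_k\delta_k^2\mu^2G^2}{\nu}.
$$

Apply (10) with $y=\mu s$, average over $k\in\mathcal L_i$ using Jensen's inequality, and take the expectation over $\mathcal L_i$. Since $\mathbb E_i\,s=0$ and $\sum_kp_k\gamma_k=\mu$,

$$
\mathbb E_i\|\widetilde w_i\|^2\le\lambda\|\widetilde w_{i-1}\|^2+2\mu^2\,\mathbb E\|s\|^2+\frac{36\mu^3G^2}{\nu}\max_k\delta_k^2.
$$

Iterating over $i$, with $1-\lambda\ge\mu\nu/2$, proves the lemma. ∎
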